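# A Short Proof of the Tractability of Single-Ratio Robust Fractional 0-1 Programming Under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmanchi, Gillen, Gómez, and Prokopyev (2020) showed that a single-ratio robust fractional 0-1 program under disjoint or joint budgeted uncertainty is polynomial-time solvable whenever linear optimization over its feasible set is. Their result assumes integer data, a nonnegative numerator, and a positive denominator. We give a short, self-contained proof with the same assumptions and the same complexity bounds. For the joint sets, we clear the denominator before looking for the worst scenario, which can then be found by sorting. The proof needs no linear programming duality, Charnes–Cooper transformation, quasi-concavity, or monotonicity lemma, and it treats the three joint sets at once. As a by-product, we show that the joint problems are solvable in strongly polynomial time whenever the deterministic fractional problem is.

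**Keywords:** fractional 0-1 programming • robust optimization • budgeted uncertainty • oracle algorithms

## 1. Introduction

Ratios of affine functions of binary variables model quantities such as return on investment and the expected revenue of an assortment; see Borrero et al. (2017) for a survey. Let $J=\{1,\dots,n\}$, and let $X\subseteq\{0,1\}^n$ be nonempty. The deterministic single-ratio problem is

$$\max_{x\in X}\frac{a(x)}{b(x)},\qquad a(x)=a_0+\sum_{j\in J}a_jx_j,\quad b(x)=b_0+\sum_{j\in J}b_jx_j, \tag{FP}$$

where $b(x)>0$ on $X$.

In the robust problem, the coefficients $a_j,b_j$, $j\in J$, are replaced by a *scenario* $(\tilde a,\tilde b)$ from an uncertainty set $\mathcal U$. Writing $\tilde a(x)$ and $\tilde b(x)$ for the resulting numerator and denominator, we seek

$$Z^\star=\max_{x\in X}R(x),\qquad R(x)=\inf_{(\tilde a,\tilde b)\in\mathcal U}\frac{\tilde a(x)}{\tilde b(x)}. \tag{RFP}$$

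We refer to Mehmanchi et al. (2020) as MGGP and adopt their sign condition throughout.

**Assumption 1.** *Every $x\in X$ and every scenario in $\mathcal U$ satisfy $\tilde a(x)\ge0$ and $\tilde b(x)>0$.*

We write $(t)^+=\max\{0,t\}$. A *linear oracle* maximizes an affine function over $X$ in time $\tau(n)$. This includes reading the objective, so $\tau(n)\ge n$. An *FP oracle* solves any instance of (FP) over $X$ with rational coefficients.

### 1.1. Relevant Literature

**1.1.1. Fractional Programming.** Comparing $a(x)/b(x)$ with a number $\mu$ through the sign of $a(x)-\mu b(x)$ is the idea behind the method of Dinkelbach (1967) and binary search (Lawler 1976). Crouzeix et al. (1985) and Lin and Sheu (2005) apply it to the worst of a family of ratios. Eppstein and Hirschberg (1997) combine it with selection to find a subset of given size with the best weighted average. Megiddo (1979) avoids a precision parameter by testing only values of $\mu$ at which a comparison changes its outcome. We borrow this device in Section 3.3.

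**1.1.2. Robust Optimization.** Budgeted uncertainty is due to Bertsimas and Sim (2003, 2004). Our Lemma 1 is the identity behind theorem 3 of their 2003 paper; see also Ogryczak and Tamir (2003). Its verification by sorting is standard, and we include it in full. Adelhütte and Liers (2023) extend the budgeted model to sums of nonlinear terms, each with its own uncertainty set.

For continuous convex problems, Gorissen (2015, section 4.4) clears the denominator of a robust ratio and applies bisection. He treats the resulting subproblems by conjugate duality. We take the same first step.

The closest work is MGGP. Theorems 1 and 2 below are their main complexity results, and the underlying algorithms are theirs as well. Their proof is the only earlier one that we know. For each joint set separately, it relaxes the choice of scenario using quasi-concavity, applies the transformation of Charnes and Cooper (1962), and dualizes (their propositions 4–6). The three resulting nonlinear programs are then embedded in a common one. Binary search is justified by modifying dual solutions (proposition 7), and a perturbation argument restricts one dual variable to a finite list (proposition 8).

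### 1.2. Structure and Contributions of This Paper

Our main contribution is a proof that dispenses with these intermediate programs. It invokes no outside result.

- Section 2 describes the uncertainty sets in a common notation.
- Sections 3.1 and 3.2 prove the disjoint and joint theorems of MGGP from one elementary identity. We also specify a precision at which binary search returns an exactly optimal solution.
- Section 3.3 removes the precision parameter from the joint case, given an FP oracle. To our knowledge, this result is new. Theorems 1 and 2 do not depend on it.

## 2. Model of Data Uncertainty

Given deviations $d^a_j,d^b_j\ge0$, a scenario has the form

$$\tilde a_j=a_j+d^a_j\xi_j,\qquad \tilde b_j=b_j+d^b_j\eta_j,\qquad \xi,\eta\in[-1,1]^n.$$

Let $S(\xi)=\{j\in J\mid\xi_j\ne0\}$. The following assumption, also from MGGP, holds throughout.

**Assumption 2.** *The nominal coefficients and the deviations are integers, and all budgets are nonnegative integers.*

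### 2.1. Disjoint Uncertainty Set

The set $\mathcal U^{ab}$ is given by $|S(\xi)|\le\Gamma^a$ and $|S(\eta)|\le\Gamma^b$. For one ratio, the single-budget set of MGGP is the special case $\Gamma^b=0$.

### 2.2. Joint Uncertainty Sets

Each joint set has one budget $\Gamma$.

- *Shared ratio budget*, $\mathcal U^{\overline{ab}}$: $\;|S(\xi)|+|S(\eta)|\le\Gamma$.
- *Matched sets*, $\mathcal U^{\overline{ab}}_{=}$: $\;S(\xi)=S(\eta)$ and $|S(\xi)|\le\Gamma$.
- *Matched effects*, $\mathcal U^{\overline{ab}}_{\propto}$: $\;\xi=\eta$ and $|S(\xi)|\le\Gamma$.

In all three sets, the coordinates of $(\xi,\eta)$ are divided into *blocks*. A block is a single coordinate in the first set and a pair $(\xi_j,\eta_j)$ in the other two. The only constraint linking different blocks is that at most $\Gamma$ of them are nonzero.

**Remark 1.** The two matched sets above are those used in formulations (19) and (20) of MGGP. Under a literal reading of their section 2.2, a pair costs two units of budget and cannot move if either of its deviations is zero. To obtain that version, replace $\Gamma$ by $\lfloor\Gamma/2\rfloor$ and set both deviations to zero wherever one is zero. Our results therefore cover both readings.

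## 3. Single-Ratio RFP

The disjoint and joint cases rest on the same formula for the sum of the $\Gamma$ largest selected weights.

**Lemma 1** (Bertsimas and Sim 2003). *Let $E$ be a finite set, $w\in\mathbb R_+^E$, $y\in\{0,1\}^E$, and $\Gamma\in\mathbb Z_+$. Then*

$$\max_{S\subseteq E,\ |S|\le\Gamma}\ \sum_{e\in S}w_ey_e=\min_{\theta\in\{0\}\cup\{w_e\mid e\in E\}}\Big\{\Gamma\theta+\sum_{e\in E}(w_e-\theta)^+y_e\Big\}. \tag{1}$$

**Proof.** For $\theta\ge0$, we have $w_ey_e\le\theta+(w_e-\theta)^+y_e$. Summing over $e\in S$ shows that the left side is at most the right side.

For equality, let $Y=\{e\mid y_e=1\}$. If $|Y|\le\Gamma$, take $S=Y$ and $\theta=0$. Otherwise, sort $Y$ by nonincreasing weight, let $S$ consist of the first $\Gamma$ elements, and let $\theta$ be the weight of the next one. In either case, both objectives equal $\sum_{e\in S}w_e$. □

### 3.1. Disjoint Single-Ratio Case

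For $\alpha\in\{0,d^a_1,\dots,d^a_n\}$ and $\beta\in\{0,d^b_1,\dots,d^b_n\}$, define the affine functions

$$N_\alpha(x)=a(x)-\Gamma^a\alpha-\sum_{j\in J}(d^a_j-\alpha)^+x_j,\qquad D_\beta(x)=b(x)+\Gamma^b\beta+\sum_{j\in J}(d^b_j-\beta)^+x_j.$$

**Theorem 1** (MGGP). *Under Assumptions 1 and 2, (RFP) with $\mathcal U=\mathcal U^{ab}$ is solved by at most $(k^a+1)(k^b+1)$ calls to an FP oracle. Here $k^a$ and $k^b$ count the distinct values among the $d^a_j$ and the $d^b_j$, respectively.*

**Proof.** Fix $x\in X$. By Lemma 1, the smallest possible numerator is $\max_\alpha N_\alpha(x)$, and the largest possible denominator is $\min_\beta D_\beta(x)$. Because the budgets are separate, one scenario attains both. By Assumption 1, the first is nonnegative and the second is positive. Hence

$$R(x)=\frac{\max_\alpha N_\alpha(x)}{\min_\beta D_\beta(x)}=\max_{\alpha,\beta}\frac{N_\alpha(x)}{D_\beta(x)},$$

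and every $D_\beta$ is positive on $X$. It therefore suffices to maximize $N_\alpha/D_\beta$ over $X$ for each pair $(\alpha,\beta)$ and keep the solution with the largest value. □

### 3.2. Joint Single-Ratio Case

With a joint budget, the numerator and the denominator cannot be treated separately. However, for a fixed target $\mu\ge0$, the expression

$$\tilde a(x)-\mu\tilde b(x)=a(x)-\mu b(x)-\sum_{j\in J}\big(\mu d^b_j\eta_j-d^a_j\xi_j\big)x_j \tag{2}$$

is additive over the blocks.

Let $E$ be the set of blocks, so $|E|\le 2n$, and let $j(e)$ be the index to which block $e$ belongs. The *weight* $w_e(\mu)\ge0$ is the largest contribution that block $e$ can make to the sum in (2) when $x_{j(e)}=1$. Table 1 lists the weights, which are read off from $|\xi_j|,|\eta_j|\le1$.

**Table 1.** Blocks and Their Weights

| Set | Block $e$ | Weight $w_e(\mu)$ | Attained at |
|---|---|---|---|
| $\mathcal U^{\overline{ab}}$ | $\xi_j$ | $d^a_j$ | $\xi_j=-1$ |
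| $\mathcal U^{\overline{ab}}$ | $\eta_j$ | $\mu d^b_j$ | $\eta_j=1$ |
| $\mathcal U^{\overline{ab}}_{=}$ | $(\xi_j,\eta_j)$ | $d^a_j+\mu d^b_j$ | $(-1,1)$ |
| $\mathcal U^{\overline{ab}}_{\propto}$ | $(\xi_j,\eta_j)$ | $\lvert\mu d^b_j-d^a_j\rvert$ | $(1,1)$ if $\mu d^b_j\ge d^a_j$; otherwise $(-1,-1)$ |

Add an index $0$ with $w_0(\mu)=0$. For $t\in T=E\cup\{0\}$, define

$$g_t(x,\mu)=a(x)-\mu b(x)-\Gamma w_t(\mu)-\sum_{e\in E}\big(w_e(\mu)-w_t(\mu)\big)^+x_{j(e)}.$$

This function is affine in $x$, and its coefficients take $O(n)$ operations to compute.

**Proposition 1.** *Let $\mathcal U$ be one of the three joint sets, $x\in X$, and $\mu\ge0$. The minimum of (2) over $\mathcal U$ equals $\max_{t\in T}g_t(x,\mu)$ and is attained at an integer scenario. Consequently,*

$$R(x)\ge\mu\iff g_t(x,\mu)\ge0\ \text{ for some }t\in T. \tag{3}$$

**Proof.** A zero block contributes nothing to the sum in (2). Any other block $e$ contributes at most $w_e(\mu)x_{j(e)}$, with equality at the integer setting in Table 1. Any $\Gamma$ or fewer blocks may take these settings together. Thus, the maximum of the sum is attained at an integer scenario and equals the left side of (1) with $y_e=x_{j(e)}$. Lemma 1 now gives the first claim.

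Because denominators are positive, $R(x)\ge\mu$ holds exactly when (2) is nonnegative in every scenario. This gives (3). □

To *test* a value $\mu\ge0$, we maximize $g_t(\cdot,\mu)$ over $X$ for every $t\in T$, using at most $2n+1$ linear oracle calls. By (3), a nonnegative maximum supplies an $x\in X$ with $R(x)\ge\mu$. If all the maxima are negative, then $Z^\star<\mu$.

**Example 1.** Take the matched effects data from example 1 of MGGP:

$$a(x)=6+5x_1+16x_2+3x_3,\qquad b(x)=3+2x_1+8x_2+2x_3,$$

with $d^a=(8,15,2)$, $d^b=(2,8,1)$, and $\Gamma=2$. Let $X$ consist of the binary vectors with exactly two ones. At $\mu=1.9$, the weights are $4.2$, $0.2$, and $0.1$, so $g_0(x,1.9)=0.3-3x_1+0.6x_2-0.9x_3$. This vanishes at $x=(0,1,1)$, which certifies $R(0,1,1)\ge1.9$. □

Let $U=|a_0|+\sum_{j\in J}|a_j|$ and $B=|b_0|+\sum_{j\in J}(|b_j|+d^b_j)$. The nominal scenario lies in $\mathcal U$, and $b(x)$ is a positive integer, so $0\le R(x)\le U$ on $X$. If $U=0$, every feasible point is optimal. We may therefore suppose that $U\ge1$.

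**Theorem 2** (MGGP). *Let Assumptions 1 and 2 hold, let $\mathcal U\in\{\mathcal U^{\overline{ab}},\mathcal U^{\overline{ab}}_{=},\mathcal U^{\overline{ab}}_{\propto}\}$, and let $0<\epsilon\le U/2$. In time $O(n\log(U/\epsilon)\tau(n))$, one can find $\hat x\in X$ and a number $\ell$ such that*

$$\ell\le R(\hat x)\le Z^\star\le\ell+\epsilon.$$

*If $\epsilon<1/B^2$, then $\hat x$ is optimal. In particular, (RFP) is polynomial-time solvable whenever linear optimization over $X$ is.*

**Proof.** Start with $\ell=0$, $u=U$, and any $\hat x\in X$, obtained by one oracle call. Test $\mu=(\ell+u)/2$. If the test supplies a point, store it as $\hat x$ and set $\ell=\mu$. Otherwise, set $u=\mu$. Each step preserves $\ell\le R(\hat x)\le Z^\star\le u$ and halves $u-\ell$. Hence $\lceil\log_2(U/\epsilon)\rceil$ tests suffice, each taking time $O(n\tau(n))$.

For exactness, fix $x\in X$, and let $\rho\ge0$ be the smallest ratio at $x$ over the finitely many integer scenarios in $\mathcal U$. For $\mu=\rho$, expression (2) is nonnegative at every integer scenario, and hence at every scenario by Proposition 1. Thus $R(x)=\rho$, a fraction with denominator at most $B$. Distinct fractions of this kind differ by at least $1/B^2$, so $\epsilon<1/B^2$ forces $R(\hat x)=Z^\star$. With $\epsilon=1/(2B^2)$, both the number of tests and the encoding length of each $\mu$ are polynomial in the input size. □

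**Corollary 1.** *Under Assumptions 1 and 2, if linear optimization over $X$ takes polynomial time, then so does (RFP) for each of the four sets in Section 2. This includes unconstrained and cardinality-constrained problems.*

**Proof.** Scale an instance of (FP) to integer data, and let $K$ be the sum of the absolute values of its numerator coefficients. Adding $K$ times the denominator to the numerator makes the numerator nonnegative on $X$ and preserves the maximizers. Theorem 2 with $\Gamma=0$ therefore provides a polynomial-time FP oracle, and Theorems 1 and 2 cover all four sets. In the two special cases, the linear oracle only inspects signs or sorts coefficients. □

**Remark 2.** Up to sign, the problems solved in a test are problems (26) of MGGP. There, they arise from dual programs, and a separate argument shows that a successful test remains successful when $\mu$ decreases. Here, (3) shows directly that the test decides whether $Z^\star\ge\mu$, so no such argument is needed. Lemma 1 and Proposition 1 replace their propositions 4–8, including the two proofs deferred to their appendix.

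### 3.3. Removing the Precision Parameter

In their remark 2, MGGP observe that their reduction is strongly polynomial for the disjoint set, whereas the one for the joint sets depends on $\log(U/\epsilon)$. Equivalence (3) allows us to remove this dependence.

**Theorem 3.** *Under Assumptions 1 and 2, (RFP) with any of the three joint sets is solved exactly by $O(n\log n)$ linear oracle calls, at most $2n+1$ FP oracle calls, and $O(n^2\log n)$ further arithmetic operations and comparisons on numbers of polynomial size. In particular, it is solvable in strongly polynomial time whenever (FP) over $X$ is.*

**Proof.** Let $\mathcal L$ consist of the zero function and the weights in Table 1, with each $|\mu d^b_j-d^a_j|$ replaced by the two functions $\pm(\mu d^b_j-d^a_j)$. Then $\mathcal L$ has at most $2n+1$ members, all affine in $\mu$. Sort the points $0$ and $U+1$ together with the $O(n^2)$ points between them at which distinct members of $\mathcal L$ meet. Binary search on this list uses $O(\log n)$ tests and finds consecutive points with $\ell\le Z^\star<u$.

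On $[\ell,u]$, the members of $\mathcal L$ do not change order. Hence each $w_t$ coincides there with one member of $\mathcal L$, no difference $w_e-w_t$ changes sign, and each $g_t(x,\cdot)$ is affine.

Because $u>Z^\star$, equivalence (3) gives $g_t(x,u)<0$ for all $x\in X$ and $t\in T$. Therefore,

$$f_t(x)=\frac{g_t(x,\ell)}{-g_t(x,u)}$$

is a valid objective for the FP oracle. With $|T|\le 2n+1$ calls, find the maximum $\hat s$ of $f_t(x)$ over $t\in T$ and $x\in X$, and a point $\hat x$ attaining it.

The map $s\mapsto\mu_s=(\ell+su)/(1+s)$ is an increasing bijection from $[0,\infty)$ onto $[\ell,u)$. Because $g_t(x,\cdot)$ is affine on $[\ell,u]$, we have $(1+s)g_t(x,\mu_s)=g_t(x,\ell)+s\,g_t(x,u)$. For $s\ge0$, equivalence (3) thus becomes

$$R(x)\ge\mu_s\iff\max_{t\in T}f_t(x)\ge s. \tag{4}$$

Write $Z^\star=\mu_{s^\star}$. Applying (4) to an optimal solution gives $\hat s\ge s^\star\ge0$. Applying it to $\hat x$ gives $R(\hat x)\ge\mu_{\hat s}\ge Z^\star$. Hence $\hat x$ is optimal, and $Z^\star=\mu_{\hat s}$.

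Sorting the list and forming the objectives take $O(n^2\log n)$ operations. Each intersection point is a quotient of two integers of polynomial size, so all objective coefficients have polynomial size. Finally, a linear problem is an instance of (FP) with denominator $1$, which gives the last claim. □

## 4. Conclusion

For a fixed solution and a fixed target ratio, the worst use of a joint budget is to select the $\Gamma$ heaviest blocks among those that the solution uses. The Bertsimas–Sim identity turns this observation into at most $2n+1$ linear problems, and binary search completes the proof of the joint theorem of MGGP. The same identity gives their disjoint theorem. Under the same assumptions, it also gives a strongly polynomial reduction of the joint problems to (FP). These arguments concern one ratio, and we make no claim about sums of ratios.
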